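# Non-Additivity of Empirical Coordination in the Triangular Multiterminal Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether two independent coordination tasks can be coded separately without loss in the triangular multiterminal network of Bereyhi, Bahrami, Mirmohseni and Aref. They cannot. With the link between the encoders switched off, we give two function computation tasks whose individual and joint rate regions we determine exactly. Separate coding multiplies their minimum sum-rate by a factor that tends to 6/5 as the alphabets grow. Hence no outer bound that splits over independent tasks is tight. For arbitrary finite-alphabet tasks, we prove that joint coding without the link saves at most the smaller of the two Wyner common informations. Our example is within one bit of this limit. Finally, we construct two tasks for which one bit per letter on the link saves arbitrarily little on either task alone, but arbitrarily many bits on the two together.

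## I. Introduction

Distributed compression of correlated sources began with Slepian and Wolf [1], whose decoder reproduces both sources. Körner and Marton [2] showed that a decoder wanting only a function of the sources may need less. Han and Kobayashi [3] studied when it does not. Kaspi and Berger [4] allowed one encoder to send a message to the other. Sefidgaran and Tchamkerten [5] extended their inner bounds, solved several cases of function computation, and showed that one bit of cooperation can save arbitrarily many bits.

Cuff, Permuter and Cover [6] replaced distortion constraints by a prescribed joint type, a requirement known as empirical coordination. Bereyhi *et al.* [7] studied it in the Triangular Multiterminal Network (TMN), which has two encoders, one decoder, and a one-way link between the encoders. Their outer bound identifies auxiliary variables at each source letter. It places no constraint on these variables, so the natural way to improve it is to add constraints. If the argument still uses only independence between letters, it applies equally to letters from two different tasks. It can then be tight only if independent tasks gain nothing from joint coding.

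Such additivity holds for the Slepian–Wolf region and for two-party information complexity [8]. It fails for parallel interference channels [9], for source coding with two differently informed decoders [10], and for zero-error source coding [11]. We know of no earlier counterexample with two encoders, one decoder, noiseless links and vanishing error.

In this paper we prove three results on the total rate entering the decoder.

1. For all finite-alphabet tasks, the gain from joint coding is at most the cooperation rate plus the smaller Wyner common information [12].
2. Without cooperation, this bound is attained to within one bit by two tasks that cost $3m+2$ bits separately and exactly $5m/2+2$ bits jointly.
3. The cooperation link can be nearly worthless for each of two tasks and arbitrarily valuable for the pair. The example of [5] shows a valuable link for one task. Here the value comes from the presence of a second, independent task.

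Several ideas come from earlier work. Conditioning on a variable that makes the inputs independent is a standard step in direct-sum arguments [13]. Rerunning a decoder on another input is a familiar converse technique [3], [14]. Our first joint code combines Körner–Marton coding with a pad that is disclosed conditionally, as in [15]. The half-erasure symmetry in our examples resembles the one behind superactivation of quantum channels [16].

Section II defines the problem. Section III states the results, Section IV evaluates them in examples, and Section V contains the proofs.

## II. Problem Definition

Source and output alphabets are finite, and logarithms are to base 2. The symbol $\oplus$ denotes bitwise addition modulo 2. For a bit $T$ and a word $B$, the product $TB$ is $B$ if $T=1$ and the zero word otherwise.

Terminals $\mathcal T_X$ and $\mathcal T_Y$ observe $X^n$ and $Y^n$, drawn i.i.d. from $p(x,y)$. The cooperation link $\mathcal C_1$ runs from $\mathcal T_X$ to $\mathcal T_Y$. Links $\mathcal C_2$ and $\mathcal C_3$ run to the decoder $\mathcal T_Z$ from $\mathcal T_Y$ and $\mathcal T_X$, respectively.

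**Definition 1 (Task).** A task $P$ is a distribution $p(x,y)p(z|x,y)$. It is a *computation task* if $Z$ is a function of $(X,Y)$. The product $P\times Q$ consists of independent triples $(X_P,Y_P,Z_P)$ and $(X_Q,Y_Q,Z_Q)$, with $X=(X_P,X_Q)$, and likewise for $Y$ and $Z$.

**Definition 2 (Code and Achievability).** In a code of length $n$, the messages $M_1,M_3$ are functions of $X^n$, and $M_2$ is a function of $(M_1,Y^n)$. The output $\hat Z^n$ is a function of $M=(M_2,M_3)$. Message $M_j$ takes at most $2^{nR_j}$ values, so $R_1=0$ means that nothing is sent on $\mathcal C_1$. The region $\mathcal R(P)$ consists of the triples $(R_1,R_2,R_3)$ for which some sequence of codes makes the joint type of $(X^n,Y^n,\hat Z^n)$ converge to $P$ in probability.

**Definition 3 (Sum-Rate and Value of Cooperation).** For $r\ge0$, let
$$
\Sigma_P(r)=\inf\{R_2+R_3:(r,R_2,R_3)\in\mathcal R(P)\},\qquad
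\Delta_P(r)=\Sigma_P(0)-\Sigma_P(r).
$$
Let $\mathcal R_0(P)$ be the closure of $\{(R_2,R_3):(0,R_2,R_3)\in\mathcal R(P)\}$.

We write $\mathcal R_{SW}(P)$ for the Slepian–Wolf region
$$
R_2\ge H(Y|X),\qquad R_3\ge H(X|Y),\qquad R_2+R_3\ge H(X,Y).
$$
Wyner's common information $C(P)$ is the minimum of $I(X,Y;D)$ over finite-valued $D$ such that $X-D-Y$ is a Markov chain.

## III. Main Results

Theorem 1 limits the gain from joint coding. Theorems 2 and 3 exhibit the gain without and with cooperation.

**Theorem 1 (Lower Bound).** For all tasks $P,Q$ and all $r\ge0$,
$$
\Sigma_{P\times Q}(r)\ \ge\ \Sigma_P(r)+\Sigma_Q(r)-r-\min\{C(P),C(Q)\}.
$$

*Proof:* See Section V-A.

*Remark 1:* If one task has independent sources and $r=0$, joint coding cannot lower the sum-rate.

For the next theorem, fix an integer $m\ge1$. Let $S,T$ be uniform bits and $A_0,A_1,B$ uniform $m$-bit words, all independent. Define
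$$
\begin{aligned}
P_m:&\quad X=(S,A_S), && Y=(A_0,A_1), && Z=(S,A_{1-S}),\\
Q_m:&\quad X=B, && Y=(T,TB), && Z=(T,(1-T)B).
\end{aligned}
$$
In each task one encoder holds a random half of the other's data, and the decoder wants the remaining half.

**Theorem 2 (Exact Regions Without Cooperation).** We have $\mathcal R_0(P_m)=\mathcal R_{SW}(P_m)$ and $\mathcal R_0(Q_m)=\mathcal R_{SW}(Q_m)$. The region $\mathcal R_0(P_m\times Q_m)$ is given by
$$
R_2\ge m+1,\quad R_3\ge \tfrac m2+1,\quad
2R_2+R_3\ge4m+3,\quad R_2+2R_3\ge\tfrac{7m}2+3. \tag{1}
$$
In particular,
$$
\Sigma_{P_m}(0)+\Sigma_{Q_m}(0)=3m+2,\qquad
\Sigma_{P_m\times Q_m}(0)=\tfrac{5m}2+2 .
$$

*Outline of the proof:* In either task alone, the decoder can use its output to imitate one encoder. Decoding a second time then reveals the half it did not want. The imitated encoder is $\mathcal T_X$ in $P_m$ and $\mathcal T_Y$ in $Q_m$, so the argument breaks down for the product. In the joint code, whenever $A_S$ and $B$ are both unwanted, the decoder learns only their sum. Section V-B gives the details.

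*Remark 2:* Taking $D=Y$ gives $C(Q_m)\le m/2+1$. The gain $m/2$ is therefore within one bit of the limit in Theorem 1, and the coefficient of the common information there cannot be reduced.

Say that a family of sets $\mathcal O(P)\subseteq[0,\infty)^3$ *splits over independent tasks* if $\mathcal R(P\times Q)\subseteq\mathcal O(P)+\mathcal O(Q)$ for all $P,Q$.

**Corollary 1.** Suppose $\mathcal O$ splits over independent tasks. For every $\kappa>5/6$ there are a task $P$ and a triple $(0,R_2,R_3)\in\mathcal O(P)$ with $R_2+R_3<\kappa\,\Sigma_P(0)$.

*Proof:* For large $m$, Theorem 2 gives a triple in $\mathcal R(P_m\times Q_m)$ with $R_1=0$ and sum-rate below $\kappa(\Sigma_{P_m}(0)+\Sigma_{Q_m}(0))$. Split it between $\mathcal O(P_m)$ and $\mathcal O(Q_m)$. Both parts have $R_1=0$, and at least one satisfies the inequality. ∎

*Remark 3:* The converse of [7] splits in this way. One runs it on $n$ letters of $P$ followed by $n$ letters of $Q$, and mixes time within each half. Corollary 1 applies to every refinement that can still be run like this, whatever the number or size of its auxiliary variables. It does not apply to converses that lack the splitting property.

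For the last theorem, fix $0<\beta\le1/2$ and integers $k,N\ge1$, and put $\lambda=\beta/(1-\beta)$.

Let $S_1,\dots,S_N$ be Bernoulli($\beta$), let $V_1,\dots,V_N,A$ be uniform bits, and let $J$ be uniform on $\{1,\dots,N\}$, all independent. Put $E=V_J\oplus S_JA$ and define the task
$$
G:\quad X=(S_j,V_j)_{j\le N},\qquad Y=(J,E,A),\qquad
Z=\big(J,\,E,\,(S_j,V_j\oplus V_1)_{j\le N},\,(1-S_J)A\big).
$$
Let $P^\star$ be the product of $k$ copies of $G$.

Next let $L$ be a uniform bit, $T$ Bernoulli($\beta$), and $W_0,W_1$ uniform $k$-bit words, all independent. Define
$$
Q^\star:\quad X=(L,W_L),\qquad Y=(T,TW_0,TW_1),\qquad Z=(L,T,W_{L\oplus T}).
$$

**Theorem 3 (Activation of the Cooperation Link).**

1. For each of $P^\star$, $Q^\star$ and $P^\star\times Q^\star$, we have $\mathcal R_0=\mathcal R_{SW}$. Thus joint coding gains nothing without the link.
2. For every $r\ge0$,
$$
\Delta_{P^\star}(r)\le\lambda r+6\,(k^3r/N)^{1/4},\qquad \Delta_{Q^\star}(r)\le\lambda r .
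$$
3. For the product, $\Delta_{P^\star\times Q^\star}(1)\ge\beta^2k$.

*Outline of the proof:* In $G$, terminal $\mathcal T_X$ does not know which table entry matters, so a short message says almost nothing about $S_J$. In $Q^\star$ it does not know $T$. An inequality for random erasures then bounds the saving in each task. In the product, the single bit $L$ tells $\mathcal T_Y$ which of its words to combine with the other task. Section V-C gives the details.

*Remark 4:* The codes for Theorems 2 and 3 have vanishing block error probability. Both theorems therefore also hold under the stricter criterion of [5].

## IV. Examples

### A. Delivering Two Independent Keys

In the spirit of the cipher system of [7], view $Z$ as a key that two reliable terminals jointly determine and must deliver to a decryptor. Without cooperation, Theorem 2 gives these minimum sum-rates.

| | $P_m$ | $Q_m$ | Separately | Jointly |
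|---|---|---|---|---|
| $m=1$ | $3$ | $2$ | $5$ | $4.5$ |
| General $m$ | $2m+1$ | $m+1$ | $3m+2$ | $5m/2+2$ |

For $m=1$, every alphabet of the two tasks has at most four letters. As $m\to\infty$, the ratio of the last two columns tends to $6/5$.

### B. A Link That Is Valuable Only for the Pair

Fix $0<\varepsilon\le1$. Choose $\beta=\varepsilon/(1+\varepsilon)$, then $k\ge1/(\varepsilon\beta^2)$, and then $N\ge(6/\varepsilon)^4k^3$. Theorem 3 gives
$$
\Delta_{P^\star}(r)\le\varepsilon(r+r^{1/4}),\qquad
\Delta_{Q^\star}(r)\le\varepsilon r,\qquad
\Delta_{P^\star\times Q^\star}(1)\ge1/\varepsilon .
$$
One bit of cooperation saves at most $2\varepsilon$ bits on either task, and at least $1/\varepsilon$ bits on the pair.

### C. Saving a Constant Fraction

Take $\beta=1/2$ and $N=1$. Then $\Sigma_{P^\star}(0)=3k$ and $\Sigma_{Q^\star}(0)=3k/2+2$. As $k\to\infty$, any link of rate $o(k)$ saves a vanishing fraction of either sum-rate. On the pair, one bit saves at least $k/4$, which is asymptotically $1/18$ of the total.

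## V. Proofs

For a computation task, $Z^n$ denotes the sequence of correct function values. Convergence of the joint type makes the expected fraction of wrong outputs vanish. Fano's inequality, applied at each letter, gives
$$
H(Z^n|M)=o(n). \tag{2}
$$
We write $\Gamma=H(X^n,Y^n|M)$. Since the messages are functions of the sources,
$$
n(R_2+R_3)\ge H(M)=nH(X,Y)-\Gamma. \tag{3}
$$
We begin with three lemmas.

**Lemma 1.** Consider a sequence of codes whose maps may depend on shared randomness $K$, independent of the sources. Suppose $M_1$ takes at most $2^{nr}$ values, $M_2$ and $M_3$ take finitely many values, and the joint type converges to $P$ in probability. Then
$$
\Sigma_P(r)\le\liminf_{n\to\infty}\tfrac1nH(M|K).
$$

*Proof:* Assume the right side is finite. Replacing $K$ by the code it selects makes $K$ finite-valued. Choose a subsequence on which $H(M_3|K)/n\to s_3$ and $H(M_2|M_3,K)/n\to s_2$, where $s_2+s_3$ is the lower limit. Fix $\eta>0$ and a large $n$ in this subsequence.

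Run the code on $\ell$ blocks with independent copies of $K$. Deliver the two message sequences by Slepian–Wolf coding, with $K^\ell$ as side information, at rates $s_2+\eta$ and $s_3+\eta$ per source letter. As $\ell\to\infty$, the error probability vanishes and the joint type converges to the mean type of one block. This mean tends to $P$ as $n\to\infty$.

Now let $n$ grow slowly with the total length, and output arbitrary symbols on the fewer than $n$ leftover letters. Fix a value of $K^\ell$ minimizing the expected distance of the type from $P$. This shows $(r,s_2+\eta,s_3+\eta)\in\mathcal R(P)$. ∎

Call a task *invertible* if any two of $X,Y,Z$ determine the third. An invertible task *simulates $X$* if some channel turns $Z$ into a variable $\tilde X$ such that $(\tilde X,Y)$ has the law of $(X,Y)$. Simulating $Y$ is defined symmetrically. A product of tasks that all simulate $X$ again simulates $X$.

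**Lemma 2.** Let $P$ simulate $X$ or simulate $Y$. Let $K$ be independent of the sources, let $M_2$ be a function of $(Y^n,K)$, and let $M_3$ be a function of $(X^n,K)$. Then
$$
H(X^n,Y^n|M,K)\le2H(Z^n|M,K).
$$
Consequently $\mathcal R_0(P)=\mathcal R_{SW}(P)$.

*Proof:* By symmetry, assume that $P$ simulates $X$. Generate $\tilde X^n$ from $Z^n$ letter by letter, using fresh randomness. Then
$$
H(Y^n|Z^n,M_2,K)\overset{(a)}\le H(Y^n|\tilde X^n,M_2,K)
\overset{(b)}=H(Y^n|X^n,M_2,K)\overset{(c)}\le H(Z^n|M,K).
$$
Step $(a)$ is data processing. Step $(b)$ holds because $(\tilde X^n,Y^n,K)$ and $(X^n,Y^n,K)$ have the same law. Step $(c)$ holds because $(X^n,K)$ determines $M_3$ and $(X^n,Z^n)$ determines $Y^n$.

Since $(Y^n,Z^n)$ determines $X^n$, adding $H(Z^n|M,K)$ proves the inequality.

With $K$ constant, (2) now gives $\Gamma=o(n)$. Hence $nR_2\ge H(M_2|X^n)\ge nH(Y|X)-o(n)$, and similarly for $R_3$. The sum bound follows from (3). Achievability is the Slepian–Wolf theorem. ∎

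For a sequence $\mathbf A$ and a binary sequence $\mathbf S$ of the same length, let $\mathbf A[\mathbf S]$ denote $\mathbf S$ together with the symbols $A_i$ for which $S_i=1$. Let $\bar{\mathbf S}$ be the bitwise complement of $\mathbf S$.

**Lemma 3.** Let $\mathbf A=(A_1,\dots,A_\ell)$ and $U$ be finite-valued. Let $\mathbf S$ be i.i.d. Bernoulli($\beta$), with $0<\beta\le1/2$ and $\lambda=\beta/(1-\beta)$.

1. If $\mathbf S$ is independent of $(\mathbf A,U)$, then
$$
H(\mathbf A|U,\mathbf A[\bar{\mathbf S}])\le\lambda H(\mathbf A|U,\mathbf A[\mathbf S]).
$$
2. If the $A_i$ are bits and $I(\mathbf S;\mathbf A,U)\le\ell\delta$, the same inequality holds with $6\ell\delta^{1/4}$ added on the right.

*Proof:* Let $\mathbf S^t$ be i.i.d. Bernoulli($t$) and independent of $(\mathbf A,U)$. Put $\phi(t)=H(\mathbf A|U,\mathbf A[\mathbf S^t])$. Differentiating this polynomial twice gives
$$
\phi''(t)=\sum_{i\ne j}I\big(A_i;A_j\,\big|\,U,\mathbf A[\mathbf S^{t}_{-ij}]\big)\ge0,
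$$
where $\mathbf S^t_{-ij}$ is $\mathbf S^t$ with entries $i,j$ set to zero. Also $\phi(1)=0$ and $1-\beta=\lambda\beta+(1-\lambda)$. Convexity gives $\phi(1-\beta)\le\lambda\phi(\beta)$, which is part 1.

For part 2 we use Marton's coupling [17]. Given $(\mathbf A,U)$, generate the pairs $(S_i,S_i')$ in order. At step $i$, couple the law of $S_i$ given $(\mathbf A,U,S^{i-1})$ maximally with Bernoulli($\beta$). Then $\mathbf S'$ is i.i.d. and independent of $(\mathbf A,U)$.

Since $\mathbf S$ is i.i.d., $\sum_iI(S_i;\mathbf A,U,S^{i-1})=I(\mathbf S;\mathbf A,U)$. Pinsker's and Jensen's inequalities therefore give
$$
\rho:=\frac1\ell\sum_i\Pr(S_i\ne S_i')\le\sqrt\delta .
$$
Let $F=\mathbf A[\mathbf S\oplus\mathbf S']$. The binary entropy satisfies $H_b(\rho)\le2\sqrt\rho$, so
$$
H(F)\le\ell\,(H_b(\rho)+\rho)\le3\ell\delta^{1/4}.
$$
Given $F$, the variables $\mathbf A[\mathbf S]$ and $\mathbf A[\mathbf S']$ determine each other, and the same holds for the complementary patterns. Replacing $\mathbf S$ by $\mathbf S'$ thus changes each of the two conditional entropies by at most $H(F)$. Apply part 1 to $\mathbf S'$ and use $\lambda\le1$. ∎

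### A. Proof of Theorem 1

We use the conditional strong functional representation lemma [18, Theorem 1 and Eq. (2)]. For finite-valued $(U,V,W)$, it states that $V$ can be represented as a function of $(U,W,K)$, with $K$ independent of $(U,W)$ and
$$
H(V|W,K)\le I(U;V|W)+\log\big(I(U;V|W)+1\big)+4 .
$$

Take codes achieving $(r,R_2,R_3)$ for $P\times Q$. Put $\Omega_P=(X_P^n,Y_P^n)$ and $\Omega_Q=(X_Q^n,Y_Q^n)$. Then
$$
n(R_2+R_3)\ge H(M|\Omega_P)+I(\Omega_P;M). \tag{4}
$$
With $\Omega_P$ as shared randomness, these are codes for $Q$. Lemma 1 gives
$$
H(M|\Omega_P)\ge n\Sigma_Q(r)-o(n). \tag{5}
$$

To bound the second term of (4), let $\mathbf D$ be the i.i.d. sequence of variables attaining $C(Q)$, with $(\mathbf D,\Omega_Q)$ independent of $\Omega_P$. Given $\mathbf D$, the sequences $X_Q^n$ and $Y_Q^n$ are independent. The law of the messages given $(\Omega_P,\mathbf D)$ therefore factors as
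$$
p(m_1,m_3|x_P^n,\mathbf d)\;p(m_2|y_P^n,m_1,\mathbf d).
$$
Apply the representation lemma to $(X_P^n,(M_1,M_3),\mathbf D)$ and to $(Y_P^n,M_2,(M_1,\mathbf D))$. Take the resulting variables $K_1,K_2$ independent of each other and of $(\Omega_P,\mathbf D)$.

This produces codes for $P$ with shared randomness $K=(\mathbf D,K_1,K_2)$. The joint law of $(\Omega_P,\mathbf D,M_1,M)$ is unchanged, so the types still converge to $P$. Moreover,
$$
\begin{aligned}
H(M|K)&\le H(M_1,M_3|\mathbf D,K_1)+H(M_2|M_1,\mathbf D,K_2)-I(M_2;M_3|M_1,\mathbf D,K_2)\\
&\overset{(a)}\le I(\Omega_P;M_1,M_3|\mathbf D)+I(\Omega_P,M_3;M_2|M_1,\mathbf D)-I(M_2;M_3|M_1,\mathbf D)+O(\log n)\\
&=I(\Omega_P;M_1,M|\mathbf D)+O(\log n)\\
&\le nr+I(\Omega_P;M)+I(\Omega_P;\mathbf D|M)+O(\log n)\\
&\overset{(b)}\le nr+I(\Omega_P;M)+nC(Q)+O(\log n).
\end{aligned}
$$
Step $(a)$ uses the representation lemma twice, together with the independence of $K_2$ from $(M_1,M_3,\mathbf D)$. For $(b)$, evaluate the term in the original code, where $M$ is a function of $(\Omega_P,\Omega_Q)$. There $I(\Omega_P;\mathbf D|M)\le I(\Omega_P,\Omega_Q;\mathbf D)=nC(Q)$.

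Lemma 1 now gives
$$
I(\Omega_P;M)\ge n\big(\Sigma_P(r)-r-C(Q)\big)-o(n).
$$
Combine this with (4) and (5). Exchanging $P$ and $Q$ completes the proof. ∎

### B. Proof of Theorem 2

Both tasks are invertible. Task $P_m$ simulates $X$ through $\tilde X=(1-S,A_{1-S})$. Task $Q_m$ simulates $Y$ through $\tilde Y=(1-T,(1-T)B)$. Lemma 2 gives their regions, with sum-rates $2m+1$ and $m+1$.

For the product,
$$
H(X)=2m+1,\qquad H(Y)=\tfrac{5m}2+1,\qquad H(X,Y)=3m+2 .
$$

**Achievability.** The vertices of (1) are
$$
(m+1,\ 2m+1),\qquad(\tfrac{3m}2+1,\ m+1),\qquad(\tfrac{5m}2+1,\ \tfrac m2+1).
$$
The first and last are Slepian–Wolf corners. By time sharing, it suffices to achieve the middle one.

*Encoding at $\mathcal T_X$:* Send $(S,A_S\oplus B)$, using $m+1$ bits.

*Encoding at $\mathcal T_Y$:* Form $(0,A_0,A_1)$ if $T=0$, and $(1,A_0\oplus A_1\oplus B)$ if $T=1$. This variable has entropy $3m/2+1$. Compress its sequence losslessly.

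*Decoding at $\mathcal T_Z$:* If $T=0$, the decoder knows $A_0,A_1$ and removes $A_S$ to obtain $B$. If $T=1$, it adds the two received words to obtain $A_{1-S}$, and $B$ is not required.

**Converse.** Invertibility and (2) give
$$
nR_2\ge H(M_2|X^n)\ge H(Z^n|X^n)-o(n)=nH(Y|X)-o(n).
$$
This and the symmetric bound are the first two inequalities of (1). For the other two, we first show
$$
H(Y^n|M_2)\ge2\Gamma-o(n),\qquad H(X^n|M_3)\ge2\Gamma-o(n). \tag{6}
$$

Apply Lemma 2 to $Q_m$, with $K$ equal to the sources of $P_m$. Given $M$ and those sources, the sources of $Q_m$ have entropy $o(n)$. Using (2) once more,
$$
\Gamma\le H(X_P^n,Y_P^n|M_2,Z_P^n)+o(n)
=H(\mathbf A_{\mathbf S}|M_2,\mathbf S,\mathbf A_{\bar{\mathbf S}})+o(n), \tag{7}
$$
where $\mathbf A_{\mathbf S}$ is the sequence of words selected by $\mathbf S$. On the other hand,
$$
\begin{aligned}
H(Y^n|M_2)&\ge H(\mathbf A_{\bar{\mathbf S}}|M_2,\mathbf S)+H(\mathbf A_{\mathbf S}|M_2,\mathbf S,\mathbf A_{\bar{\mathbf S}})\\
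&\overset{(a)}=H(\mathbf A_{\mathbf S}|M_2,\mathbf S)+H(\mathbf A_{\mathbf S}|M_2,\mathbf S,\mathbf A_{\bar{\mathbf S}})\\
&\ge2H(\mathbf A_{\mathbf S}|M_2,\mathbf S,\mathbf A_{\bar{\mathbf S}}).
\end{aligned}
$$
Step $(a)$ holds because $\mathbf S$ is independent of $(Y^n,M_2)$ and has the same law as $\bar{\mathbf S}$. With (7), this proves the first part of (6).

Next apply Lemma 2 to $P_m$, with $K$ equal to the sources of $Q_m$. In the same way,
$$
\Gamma\le H(\mathbf B|M_3,\mathbf B[\bar{\mathbf T}])+o(n).
$$
Since $\mathbf T$ is independent of $(X^n,M_3)$ and has the same law as $\bar{\mathbf T}$,
$$
\begin{aligned}
H(X^n|M_3)&\ge H(\mathbf B[\bar{\mathbf T}]\,|M_3,\mathbf T)+H(\mathbf B|M_3,\mathbf B[\bar{\mathbf T}])\\
&=H(\mathbf B[\mathbf T]\,|M_3,\mathbf T)+H(\mathbf B|M_3,\mathbf B[\bar{\mathbf T}])\\
&\ge2H(\mathbf B|M_3,\mathbf B[\bar{\mathbf T}]).
\end{aligned}
$$
This proves the second part of (6).

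Finally, by (3) and (6),
$$
\begin{aligned}
n(2R_2+R_3)&\ge2H(M)-H(M_3)\\
&=2nH(X,Y)-2\Gamma-nH(X)+H(X^n|M_3)\\
&\ge n(4m+3)-o(n).
\end{aligned}
$$
Exchanging the encoders gives $R_2+2R_3\ge2H(X,Y)-H(Y)=7m/2+3$. Adding the two bounds gives $R_2+R_3\ge5m/2+2$, which the middle vertex attains. ∎

### C. Proof of Theorem 3

**Part 1.** Task $G$ is invertible. Given $(X,Z)$, the bit $A$ appears in $Z$ if $S_J=0$ and equals $E\oplus V_J$ otherwise. Given $(Y,Z)$, we find $V_J=E\oplus S_JA$, and the differences in $Z$ give all other $V_j$.

Given $Y$, the law of $X$ is as follows. The $S_j$ are i.i.d. Bernoulli($\beta$), the $V_j$ with $j\ne J$ are independent uniform bits, and $V_J=E\oplus S_JA$.

To simulate this law from $Z$, set $\tilde S_J=1$ with probability $\lambda$ when $S_J=0$, and set $\tilde S_J=0$ otherwise. Then $\tilde S_J$ is Bernoulli($\beta$) and independent of $Y$. It equals 1 only when $Z$ contains $A$. Put $\tilde V_J=E\oplus\tilde S_JA$ and draw the other entries afresh. Thus $G$ simulates $X$.

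Task $Q^\star$ is invertible, as the cases $T=0$ and $T=1$ show directly. It simulates $X$ through $\tilde X=(L\oplus T,W_{L\oplus T})$, because $L\oplus T$ is uniform and independent of $(T,W_0,W_1)$.

Lemma 2 therefore applies to all three tasks. In particular, each has $\Sigma(0)=H(X,Y)$. By (3), part 2 reduces to upper bounds on $\Gamma/n$ for codes with $R_1=r$.

**Part 2 for $Q^\star$.** Let $\mathbf B$ and $\mathbf B'$ be the sequences of words $W_L$ and $W_{1-L}$. Put $U=(M_3,\mathbf L)$. The pair $(Z^n,\mathbf B)$ determines the sources, and $Z^n$ determines $\mathbf L$ and $\mathbf B[\bar{\mathbf T}]$. Hence
$$
\begin{aligned}
\Gamma&\le H(\mathbf B|U,\mathbf B[\bar{\mathbf T}])+o(n)\\
&\overset{(a)}\le\lambda H(\mathbf B|U,\mathbf B[\mathbf T])+o(n)\\
&\overset{(b)}\le\lambda nr+\lambda H(\mathbf B|M_1,U,\mathbf B[\mathbf T],\mathbf B')+o(n)\\
&\overset{(c)}=\lambda nr+o(n).
\end{aligned}
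$$
Step $(a)$ is part 1 of Lemma 3, since $\mathbf T$ is independent of $X^n$. Step $(b)$ uses $H(M_1)\le nr$ and the independence of $\mathbf B'$ from $(X^n,\mathbf T)$. In $(c)$, the conditioning variables determine $Y^n$ and $M$, so the entropy is at most $H(Z^n|M)=o(n)$.

**Part 2 for $P^\star$.** A block consists of $\ell=nk$ letters of $G$. Let $\mathbf A$ and $\mathbf S$ be the length-$\ell$ sequences of bits $A$ and $S_J$. Put $\mathbf D=(\mathbf J,\mathbf E)$ and $U=(M_2,\mathbf D)$, so that $Y^n=(\mathbf A,\mathbf D)$. Invertibility and (2) give
$$
\Gamma\le H(\mathbf A|U,\mathbf A[\bar{\mathbf S}])+o(n). \tag{8}
$$

Next,
$$
\begin{aligned}
H(\mathbf A|U,\mathbf A[\mathbf S])
&\le H(Y^n|X^n,M_2)+I(\mathbf A,M_2;X^n|\mathbf D,\mathbf A[\mathbf S])\\
&\overset{(a)}\le o(n)+I(\mathbf A;X^n|\mathbf D,\mathbf A[\mathbf S])+H(M_2|Y^n)\\
&\overset{(b)}\le nr+o(n).
\end{aligned} \tag{9}
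$$
Step $(a)$ uses invertibility, (2) and the chain rule. In $(b)$, the mutual information vanishes: $(\mathbf D,\mathbf A[\mathbf S])$ determines the table entries selected by $\mathbf J$, and the remaining entries are independent of $(Y^n,\mathbf S)$. Also $H(M_2|Y^n)\le H(M_1)\le nr$.

It remains to show that $\mathbf S$ is nearly independent of $(\mathbf A,U)$. Write $X^n$ as $\ell N$ independent entries $\xi_{ij}=(S_{ij},V_{ij})$, ordered lexicographically. Let $\Xi=(\xi_{iJ_i})_{i\le\ell}$ be the selected entries. Then
$$
\begin{aligned}
I(\mathbf S;\mathbf A,U)&\le I(\mathbf S;Y^n,M_1)
\overset{(a)}=I(\mathbf S;M_1|Y^n)
\overset{(b)}\le I(\Xi;M_1|\mathbf J)\\
&\overset{(c)}\le\frac1N\sum_{i,j}I(\xi_{ij};M_1|\xi_{<(i,j)})
=\frac1NI(X^n;M_1)\le\frac{nr}N .
\end{aligned} \tag{10}
$$
Step $(a)$ holds because $\mathbf S$ is independent of $Y^n$. For $(b)$, the pair $(\mathbf S,Y^n)$ is a function of $(\Xi,\mathbf J,\mathbf A)$, while $(\mathbf J,\mathbf A)$ is independent of $X^n$. For $(c)$, fix $\mathbf J$ and apply the chain rule. Since the entries are independent, conditioning each term on all preceding entries can only increase it. Each entry is selected with probability $1/N$.

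Apply part 2 of Lemma 3 with $\delta=r/(kN)$. By (8)–(10),
$$
\Gamma\le\lambda nr+6nk\Big(\frac r{kN}\Big)^{1/4}+o(n),
$$
which is the stated bound.

**Part 3.** We describe the code on one letter of $P^\star\times Q^\star$. Match the $k$ copies of $G$ with the $k$ bits of $W_L$, and write $w$ for the bit matched with a given copy.

*Encoding at $\mathcal T_X$:* Send $L$ on $\mathcal C_1$. Form the variable $O_3$ consisting of $L$ and, for every copy,
$$
(S_j,V_j\oplus V_1)_{j\le N},\qquad V_1\oplus w .
$$

*Encoding at $\mathcal T_Y$:* Using $L$, form the variable $O_2$ consisting of $T$, $TW_{1-L}$ and, for every copy,
$$
J,\qquad E,\qquad A\oplus Tw .
$$

*Decoding at $\mathcal T_Z$:* In each copy, adding $E$, $V_J\oplus V_1$ and $V_1\oplus w$ gives $w\oplus S_JA$. The decoder thus holds
$$
w\oplus S_JA\qquad\text{and}\qquad A\oplus Tw .
$$
Unless $S_J=T=1$, these determine both $A$ and $w$. If $S_J=T=1$, neither bit is required. All other components of the output appear in $(O_2,O_3)$.

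Slepian–Wolf coding delivers the sequences of $O_2$ and $O_3$ at any sum-rate above $H(O_2,O_3)$. To bound this entropy, consider a copy with $S_J=T=1$. Flip $A$, $w$ and all the $V_j$ of that copy. This preserves the probability of the source letter and leaves $(O_2,O_3)$ unchanged.

Such flips can be made independently in all these copies, whose expected number is $\beta^2k$. Hence $H(X,Y|O_2,O_3)\ge\beta^2k$, and
$$
\Sigma_{P^\star\times Q^\star}(1)\le H(X,Y)-\beta^2k=\Sigma_{P^\star\times Q^\star}(0)-\beta^2k ,
$$
where the equality is part 1. ∎

## VI. Conclusion

The empirical coordination region of the TMN is not additive over independent tasks. Without cooperation, the sum-rate gain is at most the smaller Wyner common information, and an exactly solved example is within one bit of this bound. An outer bound that splits over independent tasks cannot guarantee more than $5/6$ of the true sum-rate. A cooperation link that is nearly worthless for each of two tasks can be arbitrarily valuable for the pair.

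Two questions remain open. Without cooperation, the supremum of the ratio of separate to joint sum-rate for two tasks lies between $6/5$ and the trivial bound $2$, and we have not determined it. We also do not know whether the term $r$ in Theorem 1 is necessary.
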